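# A nearly maximal gap between the Lovász–Schrijver and Lasserre relaxations for maximum independent set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer showed that the Lovász–Schrijver relaxations for maximum independent set improve only slowly on a random graph. We ask how much a lower bound for these relaxations implies about the Lasserre (sum-of-squares) relaxations, and show that in the worst case it implies almost nothing. For every fixed $\epsilon>0$ there are constants $d$ and $\delta>0$ such that, for all large $n$, some $n$-vertex graph has the following two properties. Level $d$ of the Lasserre hierarchy gives its independence number exactly, and this number is at most $n^{\epsilon}$. After $n^{\delta}$ rounds of the Lovász–Schrijver operator $N_+$, or even of the stronger operator $N_+(K,K)$, the value is still at least $n^{1-\epsilon}$. We also give explicit graphs with the same lower bound, on which the second Lasserre level has value at most $n^{2/3+\epsilon}$.

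## 1 Introduction

A set of vertices in a graph $G(V,E)$ is *independent* if it spans no edge. The largest size of such a set is denoted $\alpha(G)$, and the number of vertices is denoted $n$. Since computing $\alpha(G)$ is NP-hard, one often settles for the upper bound given by a convex relaxation. The best known example is the theta function $\vartheta(G)$ of Lovász [Lov79]. This paper compares the two standard ways of strengthening it.

**The Lovász–Schrijver relaxations.** Lovász and Schrijver [LS91] start from the linear program with constraints $x_a+x_b\le 1$ for $ab\in E$, and tighten it in rounds. Applying their semidefinite operator $r$ times gives a convex set $N_+^r(G)$. One round is at least as strong as $\vartheta$, and $\alpha(G)$ rounds give the convex hull of the independent sets. A round of $N_+$ multiplies the current constraints by $x_a$ and $1-x_a$. The variant $N_{\mathrm{FR}+}$ also multiplies them by the edge constraints. The strongest variant, which we denote $N_*$, multiplies them by each other.

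**Random graphs.** Feige and Krauthgamer [FK03] proved that for $r=o(\log n)$, the value of $N_+^r$ and of $N_{\mathrm{FR}+}^r$ on $G_{n,1/2}$ is almost surely about $\sqrt{n/2^r}$, far above the independence number. Their lower bound shows that a uniform fractional solution survives the $r$ rounds.

The relaxations of Lasserre [Las01] are stronger, as level $r+1$ refines $N_+^r$ (see Laurent [Lau03]). On $G_{n,1/2}$, the result of [FK03] predicted their behavior correctly. Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [BHK+16] proved that every level $o(\log n)$ almost surely has value $n^{1/2-o(1)}$. Their proof needed a new fractional solution. One might still hope for a general transfer principle: a uniform solution that survives very many Lovász–Schrijver rounds should give some comparable lower bound for each constant Lasserre level.

**Earlier separations.** Some limits on such a principle are known. Barak et al. [BBH+12] showed that a constant Lasserre level refutes instances of unique games that fool a slowly growing number of rounds of weaker semidefinite hierarchies [KS09, RS09]. O'Donnell and Zhou [OZ13] proved a similar result for balanced separator.

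For independent sets, the closest work is that of Kauers, O'Donnell, Tan and Zhou [KOTZ14]. They showed that a constant level certifies $\alpha(G)=o(n)$ for Frankl–Rödl graphs with a fixed distance parameter. These graphs have $\vartheta(G)=\Omega(n)$, and they underlie the $N_+$ lower bounds of [GMPT10]. Integrality gaps of $n^{1-o(1)}$ are known for $\vartheta$ [Fei97] and for the Lasserre hierarchy itself [Tul09], but those results do not separate the two hierarchies. We know of no earlier separation for this problem by a polynomial factor that holds for polynomially many rounds.

**Our results.** Let $\mathrm{las}_d(G)$ be the value of the level $d$ (degree $2d$) Lasserre relaxation.

**Theorem 1.1.** *For every fixed $0<\epsilon<1/2$ there are an integer $d$ and a constant $\delta>0$ such that for all sufficiently large $n$, there is an $n$-vertex graph $G$ with*
$$\mathrm{las}_d(G)=\alpha(G)\le n^{\epsilon}$$
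*on which $N_+^r$, $N_{\mathrm{FR}+}^r$ and $N_*^r$ have value at least $n^{1-\epsilon}$ for all $r\le n^{\delta}$.*

All these values lie between $1$ and $n$, so the exponent of the gap approaches the largest possible one. The number of rounds is optimal up to the dependence of $\delta$ on $\epsilon$. Indeed, $\alpha(G)$ rounds are always exact, so $\delta$ cannot exceed $\epsilon$.

The construction is probabilistic, and our $d$ and $1/\delta$ grow rapidly as $\epsilon$ decreases. We do not know whether one level $d$ serves all $\epsilon$. However, a polynomial gap occurs already at level 2. This is the first level at which it can occur, since $\mathrm{las}_1=\vartheta$.

**Theorem 1.2.** *For every fixed $0<\epsilon<1/6$ there are a constant $\delta>0$ and an explicit infinite family of graphs with $\mathrm{las}_2(G)\le n^{2/3+\epsilon}$, on which $N_+^r$, $N_{\mathrm{FR}+}^r$ and $N_*^r$ have value at least $n^{1-\epsilon}$ for all $r\le n^{\delta}$.*

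For Theorem 1.1 we start from a graph that has a small theta function and whose edges come in large complete bipartite blocks. We then delete a set of edges that contains no $K_{s,s}$, for a constant $s$. Moments of sufficiently high constant order hardly notice this deletion. Yet the deleted set can be chosen so that $\vartheta$ rises to almost $n$. A geometric induction, whose depth does not depend on $r$, shows that $r$ rounds lose only a further factor that is polynomial in $r$, times a small power of $n$.

**Organization.** Section 2 defines the two hierarchies and states some basic properties, which are proved in Appendix A. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2.

**Preliminaries.** We write $[m]=\{1,\ldots,m\}$, $\mathbf 1_U$ for the indicator vector of a set $U$, and $J$ for the all-ones matrix. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The entrywise product is $A\circ B$, and the entrywise power is $A^{\circ p}$. By Schur's product theorem, $A,B\succeq0$ implies $A\circ B\succeq 0$. Hence $A,B\succeq J$ implies $A\circ B\succeq J$.

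Call a matrix $Z$ *bounded* if $Z_{ab}=v_a^TDv_b$, where the vectors $v_a$ have length at most 1 and $D$ is symmetric with eigenvalues in $[-1,1]$. The identity matrix is bounded. The average of two bounded matrices is bounded (take direct sums), and so is their entrywise product (take tensor products).

## 2 The two hierarchies

### 2.1 Definitions

**Matrix-cut operators.** Index $\mathbb R^{n+1}$ by $\{0\}\cup V$. Let $Q$ be the cone defined by $0\le x_a\le x_0$ for $a\in V$. Let $\mathrm{FR}$ be the subcone in which also $x_a+x_b\le x_0$ for $ab\in E$. For a cone $K$, let $K^*=\{u:u^Tx\ge0\text{ for all }x\in K\}$.

Given closed convex cones $K,K'\subseteq Q$, the cone $N_+(K,K')$ consists of the vectors $Ye_0$, where $Y$ is a symmetric matrix such that

- (a) $Y\succeq0$;
- (b) $Y_{aa}=Y_{a0}$ for all $a\in V$;
- (c) $u^TYv\ge0$ for all $u\in K^*$ and $v\in (K')^*$.

Put $K_0=\mathrm{FR}$ and $K_{i+1}=N_+(K_i,K_i)$, and let $N_*^r(G)=\{x\in\mathbb R^V:(1,x)\in K_r\}$. Fixing the second argument to be $\mathrm{FR}$ in every round gives $N^r_{\mathrm{FR}+}(G)$, and fixing it to be $Q$ gives $N_+^r(G)$. The *value* of each relaxation is the maximum of $\sum_a x_a$ over it.

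These sets are compact and convex, they shrink as $r$ grows, and they contain the indicator vectors of all independent sets. The operator is monotone in both arguments, so
$$N_*^r(G)\subseteq N^r_{\mathrm{FR}+}(G)\subseteq N_+^r(G).$$
It therefore suffices to prove lower bounds for $N_*^r$.

**Uniform solutions.** For a nonnegative vector $y$, let $\|y\|_r$ be the least $\lambda\ge0$ with $y\in\lambda N_*^r(G)$. For $U\subseteq V$ put $\chi_r(U)=\|\mathbf 1_U\|_r$. The value of $N_*^r(G)$ is at least $|U|/\chi_r(U)$ for every nonempty $U$.

**The Lasserre relaxations.** A *level $d$ functional* for $G$ is a linear map $L$ from the polynomials of degree at most $2d$ in $(x_a)_{a\in V}$ to $\mathbb R$, with the following properties:

- $L(1)=1$, and $L(p^2)\ge0$ whenever $\deg p\le d$.
- The value of $L$ on a monomial depends only on the set of vertices that appear in it, and is zero if this set spans an edge.

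Then $\mathrm{las}_d(G)$ is the maximum of $L(\sum_ax_a)$ over all such $L$. Clearly $\mathrm{las}_d(G)\ge\alpha(G)$. We write $x_S=\prod_{a\in S}x_a$.

### 2.2 Useful properties

The first lemma is the analog for $N_*$ of [FK03, Lemmas 2.1 and 2.2].

**Lemma 2.1.** *Let $y\in N_*^r(G)$. Then every $y'$ with $0\le y'\le y$ is in $N_*^r(G)$. If $y$ vanishes on the neighbors of $a$, then the vector obtained by raising $y_a$ to 1 is also in $N_*^r(G)$.*

It follows that $\|y\|_r$ is subadditive and monotone in $y$. It is also nondecreasing in $r$. In particular, if $U$ is covered by sets $U_i$ then $\chi_r(U)\le\sum_i\chi_r(U_i)$. An independent set $U$ has $\chi_r(U)\le1$.

The second lemma collects standard sum-of-squares inequalities, of the kind used in [BBH+12, KOTZ14].

**Lemma 2.2.** *Let $L$ be a level $d$ functional, let $f$ be a polynomial with nonnegative coefficients, and let $q$ be a power of two.*

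1. *If $\deg f\le d$ then $L(f)\ge0$. If $S\subseteq S'$ and $|S'|\le d$ then $L(x_{S'})\le L(x_S)$.*
2. *If $p,p'$ have degree at most $d$ then $L(pp')^2\le L(p^2)L(p'^2)$.*
3. *If $\deg f+q\deg p_i\le d$ for all $i$ then $L(fp_1\cdots p_q)\le\frac1q\sum_iL(fp_i^q)$.*
4. *If $q\deg p_i\le d$ for all $i$ then $L((p_1+\cdots+p_k)^q)\le k^q\max_iL(p_i^q)$.*

The third lemma uses padding to turn an upper bound into an exact value.

**Lemma 2.3.** *Let $k$ be an integer with $\mathrm{las}_d(H)\le k$. Form $G$ from an induced subgraph of $H$ by adding an independent set of $k$ new vertices, each adjacent to all the old vertices. Then $\mathrm{las}_{d+1}(G)=\alpha(G)=k$.*

## 3 The relaxations on the separating graphs

For every fixed integer $h\ge2$ and all sufficiently large $m$, we construct in Section 3.2 a graph $H_{h,m}$ on $m^h$ vertices. It satisfies the following two bounds.

**Theorem 3.1.** *There is a constant $c=c(h)\ge1$ such that for all sufficiently large $m$ and all $r\ge1$ the following holds. If a set $U$ of vertices in a graph $G$ induces a subgraph of $H_{h,m}$, then $\chi_r(U)\le(2r)^cm$.*

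**Theorem 3.2.** *There is a constant $d=d(h)$ such that $\mathrm{las}_d(H_{h,m})\le m^6$ for all sufficiently large $m$.*

*Proof of Theorem 1.1.* Let $h=\lceil7/\epsilon\rceil$, $m=\lceil n^{1/h}\rceil$ and $k=m^6$. For large $n$ we have $k\le n^\epsilon\le n/2$. Take any set $U$ of $n-k$ vertices of $H_{h,m}$, and form $G$ from the subgraph induced on $U$ as in Lemma 2.3. By Theorem 3.2, $\mathrm{las}_{d(h)+1}(G)=\alpha(G)=k$.

Let $\delta=1/(2ch)$. If $1\le r\le n^\delta$ and $n$ is large then $(2r)^c\le m$, so Theorem 3.1 gives $\chi_r(U)\le m^2$. The value of $N_*^r(G)$ is therefore at least $n/(2m^2)\ge n^{1-\epsilon}$. □

### 3.1 Sufficient conditions for a uniform solution

As in [FK03], we show that a uniform solution survives by exhibiting a matrix $Y$ for each round. There, the solution shrinks by a constant factor per round. Here we can afford only a factor $1-O(1/r)$. The next lemma achieves this when conditioning on a vertex $a$ has little effect outside a set $B_a$ that is already known to support a large uniform solution.

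**Lemma 3.1.** *Let $U\subseteq V$ and $r,\Lambda,\nu\ge1$. Suppose that a symmetric $U\times U$ matrix $A$ and sets $B_a\subseteq U$ (for $a\in U$) satisfy:*

- *(i) $A\succeq J$, and $A_{aa}\le\Lambda$ for all $a$.*
- *(ii) $A_{ab}=0$ for every edge $ab$ inside $U$.*
- *(iii) For all $a$, we have $\chi_r(B_a)\le\nu$, and $|A_{ab}-1|\le1/(24r^2)$ for all $b\in U\setminus B_a$.*

*Then $\chi_r(U)\le16r^2\Lambda^2\nu$.*

*Proof.* Let $\theta=1/(2r)$ and $C=A\circ A$. Then $C\succeq J$, its entries lie in $[0,\Lambda^2]$, it vanishes on edges, and $|C_{ab}-1|\le\theta^2/2$ for $b\notin B_a$. Put
$$\mu_i=\frac{\theta^2}{2\Lambda^2\nu}(1-\theta)^i .$$
We prove by induction that $\mu_i\mathbf 1_U\in N_*^i(G)$ for $0\le i\le r$. This suffices, since $(1-\theta)^r\ge1/2$. The case $i=0$ holds because $\mu_0\le1/2$.

Assume the claim for some $i<r$. Let $\mu=\mu_{i+1}$ and $x=\mu\mathbf 1_U$, so that $\|x\|_i\le1-\theta$. Define a symmetric matrix $Y$ by
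$$Y_{00}=1,\qquad Y_{a0}=Y_{aa}=\mu,\qquad Y_{ab}=\mu^2C_{ab}\quad(a\ne b)$$
for $a,b\in U$, with all other entries zero. Condition (b) holds. The Schur complement of $Y_{00}$, restricted to $U$, is $\mu^2(C-J)$ plus a diagonal matrix with entries $\mu-\mu^2C_{aa}\ge0$. This gives (a).

We next show that $Ye_a\in K_i$ for every $a\in V$. This is trivial for $a\notin U$. For $a\in U$, let $y_b=\mu C_{ab}$ for $b\in U$ and $y_b=0$ otherwise. Then $y\le(1+\theta^2/2)x+\mu\Lambda^2\mathbf 1_{B_a}$, and hence
$$\|y\|_i\le(1+\theta^2/2)(1-\theta)+\theta^2/2\le1 .$$
The vector $y$ vanishes on the neighbors of $a$, and raising $y_a$ to 1 turns $(1,y)$ into $Ye_a/\mu$. By Lemma 2.1, $Ye_a\in K_i$.

The set $N_*^i(G)$ is down-monotone and contains the unit vectors. Hence $K_i^*$ is generated by the vectors $e_a$ ($a\in V$) and the vectors $e_0-w$, where $w\in\mathbb R^V$ is nonnegative and $w^Ty\le1$ for all $y\in N_*^i(G)$. We have just verified (c) when one of the two generators is some $e_a$. For two generators of the second kind,
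$$(e_0-w)^TY(e_0-w')=(1-w^Tx)(1-w'^Tx)+\sum_{a,b\in U}w_aw'_b(Y_{ab}-\mu^2).$$
The first term is at least $\theta^2$. In the sum, $Y_{ab}-\mu^2$ is at least $-\mu^2\theta^2/2$ if $b\notin B_a$, and at least $-\mu^2$ otherwise. Since $w'^T\mathbf 1_{B_a}\le\nu$, the sum is at least
$$-(w^Tx)\left(\tfrac{\theta^2}{2}\,w'^Tx+\mu\nu\right)\ge-\theta^2 .$$
Thus (c) holds, and $x\in N_*^{i+1}(G)$. □

We now apply Lemma 3.1 recursively. Each set $B_a$ will be covered by a few caps of a ball, and each cap fits in a ball of smaller radius. Entrywise powers of Gram matrices were used to build semidefinite solutions in [Cha02, GMPT10]. Here they suppress the small inner products.

**Lemma 3.2.** *For every $0<z\le1$ and integer $t\ge2$ there is a constant $c\ge1$ with the following property. Let $U_0\subseteq V$, and let $Z$ and $F$ be $U_0\times U_0$ matrices such that:*

- *(i) $Z$ is bounded, and every set of $t$ vertices of $U_0$ contains distinct $a,b$ with $Z_{ab}\ge z$.*
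- *(ii) $F\succeq J$, and $F_{aa}\le\Lambda$ for all $a$.*
- *(iii) $Z_{ab}=F_{ab}=0$ for every edge $ab$ inside $U_0$.*

*Then $\chi_r(U_0)\le(2r\Lambda)^c$ for all $r\ge1$.*

*Proof.* Write $Z_{ab}=v_a^TDv_b$, and let $\tau=z/12$. The *radius* of a nonempty set $U\subseteq U_0$ is the radius of the smallest ball that contains $\{v_a:a\in U\}$. It is at most 1. The center of this ball lies in the convex hull of the vectors, so it has length at most 1.

Let $\nu_j$ be the least number $\nu\ge1$ such that $\chi_r(U)\le\nu$ for all $U$ of squared radius less than $j\tau^2$. Thus $\nu_0=1$. We show that
$$\nu_{j+1}\le(2r\Lambda)^{c'}\nu_j \tag{1}$$
for a constant $c'=c'(z,t)$. Applying this $\lfloor\tau^{-2}\rfloor+1$ times proves the lemma.

Let $U$ have center $o$ and squared radius $\rho<(j+1)\tau^2$, and put $y_a=v_a-o$. For a vector $w$ of length at most 1, the *cap of $w$* is $\{a\in U:w^Ty_a\ge\tau\}$. Its members satisfy
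$$\|y_a-\tau w\|^2\le\rho-2\tau^2+\tau^2<j\tau^2 .$$
Hence every cap has $\chi_r$ at most $\nu_j$. (For $j=0$ every cap is empty.)

Let $\zeta=o^TDo$ and $\beta_a=y_a^TDo$, so that
$$Z_{ab}=\zeta+\beta_a+\beta_b+y_a^TDy_b. \tag{2}$$
Remove from $U$ the caps of $Do$ and $-Do$, and call the remaining set $U'$. Then $|\beta_a|<\tau$ on $U'$, and $\chi_r(U)\le\chi_r(U')+2\nu_j$.

For $a\in U'$, let $B_a$ consist of $a$ and the vertices of $U'$ in the four caps of $\pm y_a$ and $\pm Dy_a$. Then $\chi_r(B_a)\le5\nu_j$. Call $a,b\in U'$ *far* if $b\notin B_a$. This relation is symmetric, and far pairs have $|y_a^Ty_b|<\tau$ and $|y_a^TDy_b|<\tau$.

*Case 1: $\zeta<z/2$.* By (2), far pairs have $Z_{ab}<z/2+3\tau<z$. By (i), a maximal set of pairwise far vertices has fewer than $t$ members. The sets $B_a$ of these members cover $U'$, so $\chi_r(U')\le5t\nu_j$.

*Case 2: $\zeta\ge z/2$.* Define two matrices on $U'$ by
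$$S_{ab}=1-\frac{Z_{ab}}{\zeta}=-\frac{\beta_a+\beta_b+y_a^TDy_b}{\zeta},\qquad W_{ab}=\frac{\tau+\beta_a\beta_b/\tau+y_a^Ty_b}{\zeta}.$$
Their entries have absolute value at most $3/z$, and at most $3\tau/\zeta\le1/2$ on far pairs. Both $W+S$ and $W-S$ are positive semidefinite, because
$$\zeta\,(W\pm S)_{ab}=\frac{(\tau\mp\beta_a)(\tau\mp\beta_b)}{\tau}+y_a^T(I\mp D)y_b .$$
So $W=X+X'$ and $S=X-X'$ with $X,X'\succeq0$. The binomial expansion then shows that $W^{\circ p}\succeq0$ and $W^{\circ p}-S^{\circ p}\succeq0$ for every $p\ge1$.

Take $p=\lceil\log_2(48r^2\Lambda)\rceil$ and
$$A=J-S^{\circ p}+W^{\circ p}\circ F .$$
We check the conditions of Lemma 3.1. First,
$$A-J=(W^{\circ p}-S^{\circ p})+W^{\circ p}\circ(F-J)\succeq0,$$
and the diagonal entries of $A$ are at most $\Lambda'=3\Lambda(3/z)^p$. Second, on an edge we have $S_{ab}=1$ and $F_{ab}=0$, so $A_{ab}=0$. Third, since $|F_{ab}|\le\Lambda$, far pairs have $|A_{ab}-1|\le2\Lambda2^{-p}\le1/(24r^2)$. Therefore $\chi_r(U')\le80r^2\Lambda'^2\nu_j$.

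By the choice of $p$, $\Lambda'$ is at most a power of $2r\Lambda$ whose exponent depends only on $z$. So (1) holds in both cases. □

### 3.2 The construction, and the lower bound for $N_*^r$

The matrices $Z$ and $F$ come from randomized products of an orthogonality graph. Such products are due to Feige [Fei97] and to Alon and Szegedy [AS99], and a version that excludes complete bipartite graphs is due to Balla [Bal24]. We also need the matrix $Z$, so we give the proof. It uses the following theorem.

**Theorem 3.3 (Frankl and Rödl [FR87, Theorem 1.4]).** *There is an absolute constant $\eta>0$ with the following property. Let $k$ be a multiple of 4, and let $\mathcal A,\mathcal B$ be families of subsets of $[k]$ such that $|A\cap B|\ne k/4$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then $|\mathcal A||\mathcal B|\le(4-\eta)^k$.*

**Lemma 3.3.** *For every $\gamma>0$ there is an integer $s\ge2$ such that for all sufficiently large $M$, there are entrywise nonnegative $M\times M$ matrices $F,Z$ with the following properties.*

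- *(i) $F\succeq J$, and all entries of $F$ are at most $M^\gamma$.*
- *(ii) $Z$ is bounded, and $Z_{uv}=0$ if and only if $F_{uv}>0$. In particular, $Z_{uu}=0$.*
- *(iii) For any two sets $X,X'\subseteq[M]$ of size $s$, not necessarily disjoint, there are $u\in X$ and $v\in X'$ with $Z_{uv}\ge1/(3s^3)$.*

*Proof.* Let $k$ be a multiple of 4. Let $\Sigma$ be the set of vectors in $\{\pm1\}^k$ whose coordinates sum to zero, and let $s=|\Sigma|\ge2^k/(k+1)$. Two vectors of $\Sigma$ are orthogonal exactly when they have $k/4$ positive coordinates in common. By Theorem 3.3 there is an absolute constant $\eta'>0$ such that for large $k$ and $\kappa=2^{-\eta'k}$, any two subsets of $\Sigma$ of size at least $\kappa s$ contain orthogonal vectors, one from each. Fix such a $k$, large enough that also $(2\kappa)^{1/3}\le k^{-2/\gamma}/4$.

Let $\ell=\lfloor\gamma\log_kM\rfloor$. Then $k^\ell\le M^\gamma$, and $M\le k^{2\ell/\gamma}$ for large $M$. Assign to each $u\in[M]$ an independent uniformly random word $(u_1,\ldots,u_\ell)\in\Sigma^\ell$.

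Call a position $i$ *poor* for an $s$-element set $X$ if $\{u_i:u\in X\}$ has fewer than $\kappa s$ elements. By a union bound over the subsets of $\Sigma$, this has probability at most $(2\kappa)^s$. Hence the probability that at least $\ell/3$ positions are poor for $X$ is at most
$$2^\ell(2\kappa)^{s\ell/3}\le2^\ell4^{-s\ell}M^{-s}<M^{-s}.$$
So we can fix the words in such a way that every $X$ has fewer than $\ell/3$ poor positions. Define
$$F_{uv}=\prod_{i=1}^\ell\frac{(u_i^Tv_i)^2}{k},\qquad Z_{uv}=\frac{|\{i:u_i^Tv_i=0\}|}{s\ell}.$$

For $\sigma,\sigma'\in\Sigma$ we have $(\sigma^T\sigma')^2/k=1+\frac1k\sum_{j\ne j'}(\sigma_j\sigma_{j'})(\sigma'_j\sigma'_{j'})$. Thus each factor of $F$ is a matrix $\succeq J$ with entries in $[0,k]$, which gives (i).

For (ii), represent $u$ by the unit vector $\ell^{-1/2}(e_{u_1},\ldots,e_{u_\ell})\in(\mathbb R^\Sigma)^\ell$. Let $D$ be block diagonal, each block being $1/s$ times the 0-1 matrix of the orthogonality relation on $\Sigma$. This shows that $Z$ is bounded, and the rest of (ii) is immediate.

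For (iii), more than $\ell/3$ positions are poor for neither $X$ nor $X'$. At each of them, some pair in $X\times X'$ is orthogonal. One of the $s^2$ pairs is therefore orthogonal in at least $\ell/(3s^2)$ positions. □

**The graph $H_{h,m}$.** We use Lemma 3.3 twice. The second application depends on a constant produced by the first.

First apply it with $\gamma=1/h$ and $M=m$, and call the results $s_1,F^1,Z^1$. The vertex set of $H_{h,m}$ is $[m]^h$. Define
$$Z_{ab}=\prod_{j=1}^h\left(\frac{Z^1+I}{2}\right)_{a_jb_j}.$$
This matrix is bounded, and
$$Z_{ab}=0\iff\text{there is }j\text{ with }a_j\ne b_j\text{ and }F^1_{a_jb_j}>0. \tag{3}$$

Let $z=(6s_1^3)^{-h}$. By Ramsey's theorem there is $t$ such that every coloring of the pairs of a $t$-element set with $h$ colors has a monochromatic subset of size $s_1$. We claim that $Z$ satisfies condition (i) of Lemma 3.2 with these $z$ and $t$.

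Suppose that $Z_{ab}<z$ for all distinct $a,b$ in some set of $t$ vertices. Color each pair by a coordinate $j$ whose factor is less than $1/(6s_1^3)$. For this coordinate, $a_j\ne b_j$ and $Z^1_{a_jb_j}<1/(3s_1^3)$. In a monochromatic set of size $s_1$ and color $j$, the $j$th coordinates are distinct. They form a set $X$ that contradicts Lemma 3.3(iii) with $X'=X$. This proves the claim.

Let $c$ be the constant that Lemma 3.2 gives for $z$ and $t$. It depends only on $h$. Now apply Lemma 3.3 with $\gamma=1/(ch)$ and $M=m^h$. This gives a constant $s=s(h)$ and a matrix $F\succeq J$, indexed by $[m]^h$, with entries at most $m^{1/c}$. By parts (ii) and (iii) of that lemma,
$$\text{for any two sets }X,X'\text{ of }s\text{ vertices, there are }a\in X,\ b\in X'\text{ with }F_{ab}=0. \tag{4}$$
Vertices $a,b$ are adjacent in $H_{h,m}$ if and only if $Z_{ab}=0$ and $F_{ab}=0$.

*Proof of Theorem 3.1.* Apply Lemma 3.2 to the restrictions of $Z$ and $F$ to $U$, with $\Lambda=m^{1/c}$. □

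### 3.3 Upper bound on the value of the Lasserre relaxation

It helps to see first why an independent set in $H_{h,m}$ is small. Split it into $m$ parts according to the first coordinate. By (3) and (4), if distinct parts $u,v$ both have at least $s$ vertices then $F^1_{uv}=0$. Since $F^1\succeq J$ has diagonal at most $m^{1/h}$, there are at most $m^{1/h}$ such parts, and we recurse into each of them. The proof below replaces this case distinction by an estimate on high moments.

*Proof of Theorem 3.2.* Let $q\ge sh$ be a power of two, let $d=2q$, and let $L$ be a level $d$ functional for $H_{h,m}$. Every polynomial to which we apply $L$ has degree at most $d$. By Lemma 2.2(1), $L$ therefore respects coefficientwise inequalities between them.

For $0\le j\le h$ and $w\in[m]^{h-j}$, let $g_w$ be the sum of the variables $x_a$ for which $a$ begins with $w$. Put
$$\Delta_j=\max_{w\in[m]^{h-j}}L(g_w^{2q})^{1/(2q)} .$$
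Then $\Delta_0\le1$, and repeated use of Lemma 2.2(2) gives $L(\sum_ax_a)\le\Delta_h$. We claim that for $j\ge1$,
$$\Delta_j\le2m^{2/h}\max\{\Delta_{j-1},\,sm^3\}. \tag{5}$$
This implies $\Delta_h\le2^hsm^5$, which is at most $m^6$ for large $m$.

To prove (5), assume $\Delta_j>0$ and fix $w$ attaining the maximum. Write $g=g_w$, and write $g_u$ for $g_{wu}$, so that $g=\sum_{u\in[m]}g_u$. Define
$$\Phi=\sum_{u,v}F^1_{uv}g_ug_v,\qquad p_1=\sum_ug_u^2,\qquad p_2=\sum_{u\ne v:\ F^1_{uv}>0}g_ug_v .$$
Since $F^1\succeq J$, both $\Phi-g^2$ and $\Phi$ are sums of squares of linear forms. Hence
$$\Phi^q-g^{2q}=(\Phi-g^2)\sum_{i=0}^{q-1}\Phi^ig^{2(q-1-i)}$$
is a sum of squares. Also $\Phi\le m^{1/h}(p_1+p_2)$ coefficientwise. By Lemma 2.2(4),
$$\Delta_j^{2q}\le L(\Phi^q)\le(2m^{1/h})^q\max\{L(p_1^q),L(p_2^q)\}. \tag{6}$$

Consider $p_1$. For $u_1,\ldots,u_q\in[m]$, apply Lemma 2.2(3) with $f=g_{u_1}\cdots g_{u_q}$ to obtain
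$$L(g_{u_1}^2\cdots g_{u_q}^2)\le\frac1q\sum_{i=1}^qL(fg_{u_i}^q)\le\sum_{u\in[m]}L(fg_u^q).$$
Summing over $u_1,\ldots,u_q$ and using Lemma 2.2(2) gives
$$L(p_1^q)\le\sum_uL(g^qg_u^q)\le m\,\Delta_j^q\Delta_{j-1}^q. \tag{7}$$

Consider $p_2$. Fix $u\ne v$ with $F^1_{uv}>0$. Expand $g_u^qg_v^q$ into monomials, each indexed by a $q$-tuple of vertices that begin with $wu$ and a $q$-tuple of vertices that begin with $wv$. If both tuples contain at least $s$ distinct vertices, then by (3) and (4) the monomial contains an edge, and $L$ vanishes on it.

In every other monomial, one of the tuples has fewer than $s$ distinct vertices. By Lemma 2.2(1), dropping that tuple does not decrease the value of $L$. The number of such tuples is at most $(m^h)^ss^q\le(sm)^q$. Therefore
$$L(g_u^qg_v^q)\le(sm)^qL(g_u^q+g_v^q)\le(sm)^qL(g^q)\le(sm)^q\Delta_j^q .$$
Since $p_2$ is a sum of at most $m^2$ products $g_ug_v$, Lemma 2.2(4) gives
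$$L(p_2^q)\le(sm^3)^q\Delta_j^q. \tag{8}$$

Substitute (7) and (8) into (6), divide by $\Delta_j^q$, and take $q$th roots. We get $\Delta_j\le2m^{1/h}\max\{m^{1/q}\Delta_{j-1},sm^3\}$. As $q\ge h$, this proves (5). □

## 4 The second Lasserre level

The graphs in this section are conflict graphs of partial assignments, in the style of [FGL+96], except that two assignments with the same domain are never joined.

Fix $h=\lceil1/\epsilon\rceil$. For a large integer $\ell$, let $m=4^\ell$, and fix a set $R$ of $h\ell$ elements of the field $\mathbb F_m$. A vertex of $G$ is a pair $(f,\sigma)$, where $f$ is a polynomial over $\mathbb F_m$ of degree less than $h$ and $\sigma\in\{\pm1\}^R$. Two vertices $(f,\sigma)$ and $(f',\sigma')$ are adjacent if $f\ne f'$ and there is $i\in R$ with $f(i)=f'(i)$ and $\sigma_i\ne\sigma_i'$. There are $m^h$ polynomials and $m^{h/2}$ sign vectors, so $n=m^{3h/2}$.

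**Lemma 4.1.** *For every $r\ge1$, $\chi_r(V)\le(32r^2|R|^{2h+1})^{h-1}$.*

*Proof.* A *class of order $j$* is the set of vertices with prescribed values of $f(i)$ and $\sigma_i$ for all $i$ in some $j$-element set $R_0\subseteq R$. Distinct polynomials agree in at most $h-1$ points, so every class of order $h-1$ is independent.

Let $U$ be a class of order $j<h-1$, defined on $R_0$. Suppose that all classes of order $j+1$ have $\chi_r$ at most $\nu$, where $\nu\ge1$. For $a=(f,\sigma)$ and $b=(f',\sigma')$ in $U$, let $C^i_{ab}$ equal $\sigma_i\sigma_i'$ if $f(i)=f'(i)$, and 0 otherwise. Each matrix $C^i$ is positive semidefinite. Define
$$A_{ab}=\sum_{S\subseteq R\setminus R_0,\ |S|<h}\ \prod_{i\in S}C^i_{ab}.$$
The empty set contributes $J$, so $A\succeq J$. Also $A_{aa}\le|R|^h$. If $f\ne f'$ then fewer than $h$ of the numbers $C^i_{ab}$ are nonzero, so $A_{ab}=\prod_{i\in R\setminus R_0}(1+C^i_{ab})$. This product vanishes on the edges inside $U$.

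Let $B_a$ be the set of vertices of $U$ whose polynomial agrees with $f$ somewhere in $R\setminus R_0$. It is a union of at most $2|R|$ classes of order $j+1$, and $A_{ab}=1$ for $b\notin B_a$. Lemma 3.1 gives $\chi_r(U)\le32r^2|R|^{2h+1}\nu$. The lemma follows by downward induction on $j$, since $V$ is the class of order 0. □

**Lemma 4.2.** $\mathrm{las}_2(G)\le2m^{h+1/2}$.

*Proof.* Let $L$ be a level 2 functional. Fix distinct sign vectors $\sigma,\sigma'$ and a point $i$ at which they differ. Put $p_f=x_{(f,\sigma)}x_{(f,\sigma')}$. If $f\ne f'$ and $f(i)=f'(i)$, then $p_fp_{f'}$ contains an edge. So for every $\xi\in\mathbb F_m$,
$$0\le L\Big(\big(1-\sum_{f:\,f(i)=\xi}p_f\big)^2\Big)=1-\sum_{f:\,f(i)=\xi}L(p_f).$$
Hence $\sum_fL(p_f)\le m$.

Let $g_f=\sum_\sigma x_{(f,\sigma)}$, $g=\sum_fg_f$ and $\lambda=L(g)$. Summing the last bound over the fewer than $m^h$ ordered pairs $\sigma\ne\sigma'$ gives $\sum_fL(g_f^2)\le\lambda+m^{h+1}$. The polynomial $m^h\sum_fg_f^2-g^2$ is a sum of squares of linear forms, so
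$$\lambda^2\le L(g^2)\le m^h(\lambda+m^{h+1}).$$
It follows that $\lambda\le m^h+m^{h+1/2}$. □

*Proof of Theorem 1.2.* By Lemma 4.2, $\mathrm{las}_2(G)\le2n^{2/3+1/(3h)}\le n^{2/3+\epsilon}$ for large $\ell$. Let $\delta=\epsilon/(2h)$. Since $|R|=O(\log n)$, Lemma 4.1 gives $\chi_r(V)\le n^\epsilon$ for all $r\le n^\delta$ when $\ell$ is large. The value of $N_*^r(G)$ is then at least $n^{1-\epsilon}$. □

## References

[AS99] N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs Combin.*, 15, 1999.

[Bal24] I. Balla. Orthonormal representations, vector chromatic number, and extension complexity. *Bull. London Math. Soc.*, 56, 2024.

[BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In *FOCS*, 2016. arXiv:1604.03084.

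[Cha02] M. Charikar. On semidefinite programming relaxations for graph coloring and vertex cover. In *SODA*, 2002.

[Fei97] U. Feige. Randomized graph products, chromatic numbers, and the Lovász ϑ-function. *Combinatorica*, 17, 1997.

[FGL+96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43, 1996.

[FK03] U. Feige and R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Comput.*, 32, 2003. Lemma numbers refer to the manuscript of January 2002.

[FR87] P. Frankl and V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.*, 300, 1987.

[GMPT10] K. Georgiou, A. Magen, T. Pitassi, and I. Tourlakis. Integrality gaps of 2 − o(1) for vertex cover SDPs in the Lovász–Schrijver hierarchy. *SIAM J. Comput.*, 39, 2010.

[KOTZ14] M. Kauers, R. O'Donnell, L.-Y. Tan, and Y. Zhou. Hypercontractive inequalities via SOS, and the Frankl–Rödl graph. In *SODA*, 2014. arXiv:1212.5324.

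[KS09] S. Khot and R. Saket. SDP integrality gaps with local ℓ₁-embeddability. In *FOCS*, 2009.

[Las01] J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *IPCO*, 2001.

[Lau03] M. Laurent. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.*, 28, 2003.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

[LS91] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1, 1991.

[OZ13] R. O'Donnell and Y. Zhou. Approximability and proof complexity. In *SODA*, 2013.

[RS09] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. In *FOCS*, 2009.

[Tul09] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

## A Properties of the two hierarchies

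*Proof of Lemma 2.1.* Fix a vertex $a$ and consider two linear maps on $\mathbb R^{n+1}$. The first sets $x_a$ to zero. The second sets the coordinates of the neighbors of $a$ to zero and replaces $x_a$ by $x_0$. Let $T$ be the matrix of either map. We show by induction that $TK_i\subseteq K_i$, which is clear for $K_0=\mathrm{FR}$.

Suppose that $TK_i\subseteq K_i$, so that $T^TK_i^*\subseteq K_i^*$. Let $Y$ satisfy (a)–(c) for the pair $(K_i,K_i)$. Then $TYT^T$ satisfies (a) and (c). It satisfies (b) because every row of $T$ is zero or a standard unit vector, and row 0 is $e_0^T$. Its 0th column is $TYe_0$, and hence $TK_{i+1}\subseteq K_{i+1}$.

The first map, together with convexity, allows any coordinate to be lowered. The second map gives the other assertion. □

*Proof of Lemma 2.2.* If $|S|+\deg p\le d$ then $L(x_Sp^2)=L((x_Sp)^2)\ge0$. Hence
$$L(fp^2)\ge0\quad\text{whenever }\deg f+\deg p\le d. \tag{9}$$
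Part 1 follows by taking $p=1$, and by taking $f=x_S$ and $p=1-x_a$. Part 2 is the Cauchy–Schwarz inequality for the positive semidefinite form $(p,p')\mapsto L(pp')$.

Part 3 is trivial for $q=1$. For $q\ge2$, let $P=p_1\cdots p_{q/2}$ and $P'=p_{q/2+1}\cdots p_q$. By (9) with $p=P-P'$, we have $2L(fPP')\le L(fP^2)+L(fP'^2)$. Now apply the case $q/2$ to the polynomials $p_i^2$. Part 4 follows by expanding the power and applying part 3 with $f=1$ to each term. □

*Proof of Lemma 2.3.* The new vertices show that $\alpha(G)\ge k$. Let $L$ be a level $d+1$ functional for $G$, and let $g=\sum_ax_a$. We claim that $L(x_ag)\le kL(x_a)$ for every vertex $a$.

If $L(x_a)=0$ or $a$ is a new vertex, the claim follows from Lemma 2.2(1), since a new vertex is adjacent to all but $k$ vertices. Otherwise consider the map $p\mapsto L(x_ap)/L(x_a)$ on polynomials in the variables of $H$, where the variables of the omitted vertices are set to zero. This is a level $d$ functional for $H$. As $a$ is adjacent to all new vertices, the claim follows from $\mathrm{las}_d(H)\le k$.

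Summing over $a$ gives $L(g)^2\le L(g^2)\le kL(g)$, so $L(g)\le k$. □
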